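# Server-Side BFGS without a Potential: A Sharp π/4 Threshold for Federated Second-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSSO runs BFGS at the server on the averaged update of FedAvg clients. With more than one local step this update is generally not a gradient, so the classical theory of BFGS does not apply. We analyze unmodified BFGS with a constant step $\eta$ on such fields. Its behavior is governed by the angle $\theta$ of the Jacobian, which compares the skew part with the positive definite symmetric part.

A step size that gives local convergence on all problems of angle at most $\theta$ exists if and only if $\theta<\pi/4$. Below this threshold, the worst-case asymptotic rate is $1-\eta\cos2\theta+O(\eta^2)$ for small $\eta$, and $2\theta+O(\theta^2)$ for $\eta=1$ and small $\theta$. Neither rate depends on dimension or conditioning. For strongly monotone Lipschitz fields with Lipschitz Jacobian and angle uniformly below $\pi/4$, we also prove convergence from any start, with a step that depends on the problem and the start.

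We then treat FedSSO with smooth strongly convex losses, exact local gradients, full participation, and no resets or clipping. With $\tau\ge2$ local steps of size $\alpha$ on $L$-smooth losses, one server step gives local convergence to the FedAvg fixed point on all instances exactly when $\alpha L<2/(1+\cot\frac{3\pi}{4\tau})$.

## 1 Introduction

In federated learning, clients train a shared model while keeping their data, and communication is usually the scarce resource. FedAvg (McMahan et al. 2017) saves rounds by letting each client take several gradient steps before the server averages the results. Its rate still deteriorates with the condition number. Newton-type methods remove this dependence, but they ask clients to compute or transmit curvature.

FedSSO (Ma et al. 2022) moves that work to the server. The clients run FedAvg, and the server feeds their averaged update, the *pseudo-gradient*, to BFGS. Ma et al. report large savings in rounds with constant step sizes. Their analysis concerns decaying steps and uses only eigenvalue bounds on the BFGS matrix, so it cannot show a benefit from curvature.

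The obstacle is structural. The Jacobian of local training is a product of symmetric matrices that need not commute, so the pseudo-gradient generally has no potential (Charles and Rush 2022). BFGS then fits a symmetric matrix to a nonsymmetric one, and there is no objective that its directions are sure to decrease.

This paper determines when BFGS nevertheless converges at a rate independent of conditioning. Our contributions are the following.

- **A sharp threshold.** Constant-step BFGS can be made locally convergent on every problem of angle at most $\theta$ exactly when $\theta<\pi/4$. We find its worst-case rate to leading order for small steps, and for unit steps at small angles. The upper bounds allow any positive definite initial matrix.
- **Global convergence.** For smooth strongly monotone fields with angle uniformly below $\pi/4$, BFGS converges from any given start once the step is small enough. It needs no line search, projection or reset.
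- **The exact range for FedSSO.** For smooth strongly convex losses with exact gradients, we compute the worst angle that local training can create. With $\alpha L<1$, two or three local steps always admit a safe server step. Four need not.

## 2 Related Work

### Federated learning with Non-IID data

With a fixed local learning rate, FedAvg converges to a point that generally differs from the minimizer (Pathak and Wainwright 2020). Charles and Konečný (2021) and Wang (2026) quantify the trade-off between this bias and conditioning. We leave the fixed point unchanged and study whether, and how fast, the server reaches it.

### First-order server optimizers

Reddi et al. (2021) apply general optimizers to the pseudo-gradient, and Khaled et al. (2025) analyze server learning rates and momentum for homogeneous data. Charles and Rush (2022) transfer centralized guarantees to the server when the local maps are conservative. We treat the case in which they are not.

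### Second-order methods

FedNL (Safaryan et al. 2022) obtains local rates independent of conditioning by transmitting compressed Hessian information.

The local theory of BFGS assumes a symmetric Jacobian at the solution (Broyden, Dennis and Moré 1973; Rodomanov and Nesterov 2021). Its global theory uses an objective and a line search (Powell 1976; Byrd and Nocedal 1989), also when gradients have bounded errors (Xie, Byrd and Nocedal 2020). For monotone equations, Zhou and Li (2008) add a line search and a projection to BFGS. Jiang and Mokhtari (2024) obtain global superlinear convergence with a different matrix update inside an extragradient scheme. Broyden's nonsymmetric update is also locally superlinear. We know of no earlier threshold or sharp rate for plain BFGS with a nonsymmetric Jacobian.

Our proofs borrow several ideas. The trace and determinant potentials come from Powell and from Byrd and Nocedal. Counterexamples that repeat up to rotation and scaling are familiar from nonconvex minimization (Dai 2002; see Diao 2026 for recent counterexamples). The global proof adapts the analysis of the online Newton step (Hazan, Agarwal and Kale 2007). Sector bounds for products of orthogonal projections appear in Delyon and Delyon (1999) and Klaja (2014).

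## 3 Preliminaries

### Problem Statement

An *instance* has $N$ clients with weights $p_i>0$ summing to one, and $C^2$ losses $f_i:\mathbb R^d\to\mathbb R$ with $\mu I\preceq\nabla^2f_i\preceq LI$ for some $\mu>0$. In each round every client takes $\tau\ge2$ exact gradient steps of size $\alpha$, where $\ell:=\alpha L\in(0,2)$. The server observes

$$G(x)=\frac1{\alpha\tau}\Big(x-\sum_ip_iT_i(x)\Big),\qquad T_i=(\mathrm{id}-\alpha\nabla f_i)^{\circ\tau}.\tag{1}$$

Each $T_i$ is a contraction, so $G$ is Lipschitz and strongly monotone. Its unique zero $\bar x$ is the limit of FedAvg.

### BFGS Algorithm

Given a field $G$, a step $\eta>0$, a point $x_0$ and a matrix $B_0\succ0$, put $g_k=G(x_k)$ and iterate

$$x_{k+1}=x_k-\eta B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\tag{2}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Strong monotonicity keeps $B_k\succ0$. If some $g_k=0$, the sequence stays at $x_k$. The *rate* of a run is $\limsup_k\|x_k-\bar x\|^{1/k}$.

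In this paper, FedSSO means (2) applied to (1) with $B_0=I$. The periodic reset and the curvature clipping of Ma et al. are switched off.

## 4 Methodology

### Inspiration

Ma et al. interpret $G(x)$ as the true gradient at another point, the Lighthouse point. The secant pairs in (2), however, use differences of $x$. The matrix being learned is therefore $DG$, which need not be symmetric.

Suppose $G(x)=Jx$, where $J$ rotates the plane by $\theta$. A symmetric matrix $B$ can copy this rotation on the last search direction, but it then rotates some other directions the opposite way. If it rotates the next search direction by $-\theta$, then $B^{-1}Jx$ is at angle $2\theta$ from the Newton direction $x$. This suggests the rate $|1-\eta e^{2i\theta}|$ and a threshold at $\pi/4$.

### Controlling the BFGS Matrix

We show that BFGS can repeat this mistake forever. The harder task is to show that nothing is worse, to leading order, in any dimension. For this we split off the part of $B_k^{-1}$ that annihilates the current pseudo-gradient:

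$$M_k=B_k^{-1}-\frac{B_k^{-1}g_kg_k^TB_k^{-1}}{g_k^TB_k^{-1}g_k}.$$

An exact identity (Lemma A.1), valid without symmetry of the Jacobian, shows that an ordinary step increases $M_k$ by only $O(\eta^2)$. A step that badly underestimates curvature decreases a log-determinant instead. These two facts replace the eigenvalue bounds that resets would provide.

## 5 Theoretical Analysis

Proofs are in the Appendices. The letters $c,C$ denote positive absolute constants, which may differ between statements. We write $\|x\|_S^2=x^TSx$.

**Definition 5.1 [Angle].** Let $J=S+K$ be a real matrix, with $S$ symmetric positive definite and $K$ skew. Its angle $\theta\in[0,\pi/2)$ is defined by $\tan\theta=\|S^{-1/2}KS^{-1/2}\|$. Equivalently, $\theta$ is the maximum of $|\arg w^*Jw|$ over nonzero complex vectors $w$.

**Assumption 1.1 [Nearly Affine Field].** $G(\bar x)=0$, the matrix $J=S+K$ has angle at most $\theta\in(0,\pi/4]$, and for all $x,x'$,

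$$\|G(x)-G(x')-J(x-x')\|_{S^{-1}}\le\delta\|x-x'\|_S.$$

**Theorem 1.1 [Upper Bounds].** Let Assumption 1.1 hold, and let $x_0$ and $B_0\succ0$ be arbitrary. Put $\Theta_0=\operatorname{tr}(S^{-1}B_0)$ and $\Phi_0=\ln\det(I+B_0^{-1}S)$.

(a) If $\eta,\delta\le c$, then for all $n$,

$$\|x_n-\bar x\|_S\le e^{C(1+\Phi_0+\eta\Theta_0)}\,e^{-n\eta(\cos2\theta-C\eta-C\delta)}\,\|x_0-\bar x\|_S.$$

(b) If $\eta=1$ and $\delta\le c\theta^3$, then for all $n$,

$$\|x_n-\bar x\|_S\le e^{C(1+\Phi_0+\Theta_0)/\theta^2}\,(2\sin\theta+C\theta^2)^n\,\|x_0-\bar x\|_S.$$

For example, fix $\theta<\pi/4$, let $\eta$ and $\delta$ be small constants, and take $B_0=\lambda_{\min}(S)I$. If $S$ has condition number $\kappa$, then relative error $\varepsilon$ takes $O(d\log(2\kappa)+\log(1/\varepsilon))$ steps.

**Corollary 1.1 [Local Convergence].** Let $G$ be $C^1$ near a zero $\bar x$, and let $DG(\bar x)$ have angle at most $\theta\in(0,\pi/4)$. For every $B_0\succ0$, iteration (2) converges from all $x_0$ close enough to $\bar x$ in each of these cases:

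- $\eta\le c\cos2\theta$, with rate at most $1-\eta\cos2\theta+C\eta^2$;
- $\eta=1$ and $\theta\le c$, with rate at most $2\sin\theta+C\theta^2$.

**Theorem 1.2 [Lower Bound].** For every $\eta>0$ and $\theta\in(0,\pi/2)$ there is a number $\kappa_0$ with the following property. Let $J=S+K$ be a $2\times2$ matrix of angle $\theta$, where $S$ has condition number at least $\kappa_0$. Then, for some positive multiple of the field $Jx$ and some $x_0$, iteration (2) with $B_0=I$ satisfies $x_1\ne0$ and

$$\|x_{k+1}\|_S=|1-\eta e^{2i\theta}|\;\|x_k\|_S\qquad(k\ge1).$$

The same holds for every nonzero multiple of $x_0$.

**Remark 1.** The factor $|1-\eta e^{2i\theta}|$ is at least $1-\eta\cos2\theta$ and equals $2\sin\theta$ at $\eta=1$. Both rates in Corollary 1.1 are therefore sharp to leading order. The factor is at least one when $\eta\ge2\cos2\theta$, which covers every step size once $\theta\ge\pi/4$. This failure comes from the matrix update: with $B_k$ frozen at $S$, small steps converge for every $\theta<\pi/2$.

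Next we remove the restriction on the starting point.

**Theorem 2.1 [Global Convergence].** Let $G:\mathbb R^d\to\mathbb R^d$ be strongly monotone and Lipschitz, with Lipschitz Jacobian. Suppose every $DG(x)$ has angle at most $\theta<\pi/4$. For every $x_0$ and $B_0\succ0$ there is $\eta_0>0$ such that (2) converges linearly to the zero of $G$ for all $\eta\in(0,\eta_0]$.

We now return to federated learning. Let $\theta_*=\theta_*(\tau,\ell)$ be the unique solution in $(0,\pi/2)$ of

$$\tan\theta_*=\frac{\ell}{2-\ell}\,\cot\frac{\pi+2\theta_*}{2\tau}.\tag{3}$$

**Theorem 3.1 [Angle of the Pseudo-Gradient].**

(a) For every instance and every $x$, the angle of $DG(x)$ is at most $\theta_*$.

(b) Let $0<\theta<\theta_*$. There is an instance with two clients and $C^\infty$ losses on $\mathbb R^2\times\mathbb R^2$ for which $G$ is linear and block diagonal near $\bar x=0$. Its first block has angle exactly $\theta$, and the symmetric part of that block can be made arbitrarily ill-conditioned.

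Call $\eta$ *safe* for $(\tau,\ell)$ if, on every instance with these parameters, FedSSO converges to $\bar x$ from all starts in some neighborhood of $\bar x$. The *local rate* of an instance is the supremum of the rate over such a neighborhood, in the limit as the neighborhood shrinks.

**Theorem 3.2 [FedSSO].** A safe server step exists if and only if $\theta_*<\pi/4$, that is,

$$\boxed{\ \alpha L<\frac{2}{1+\cot\frac{3\pi}{4\tau}}\ }\tag{4}$$

Under (4), the following also hold.

(a) Every $\eta\le c\cos2\theta_*$ is safe, and its worst local rate over all instances is $1-\eta\cos2\theta_*+O(\eta^2)$. No $\eta>2\cos2\theta_*$ is safe.

(b) If $\alpha\tau L\le c$, then $\eta=1$ is safe, and its worst local rate is

$$\alpha L\cot\frac{\pi}{2\tau}\,\big(1+O(\alpha\tau L)\big).$$

(c) If the Hessians are Lipschitz, then for each instance and each $x_0$, FedSSO converges linearly to $\bar x$ for all sufficiently small $\eta$.

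**Remark 2.** The rates in (a) and (b) do not depend on $\mu$, $d$, $N$ or the heterogeneity of the clients, although the neighborhood does. The right side of (4) takes these values.

| $\tau$ | 2 | 3 | 4 | 5 | 10 | large |
|---|---|---|---|---|---|---|
| Threshold for $\alpha L$ | $\sqrt2$ | 1 | 0.801 | 0.675 | 0.387 | $\sim3\pi/(2\tau)$ |

## 6 Conclusion

Server-side BFGS can converge locally at a rate independent of conditioning although its input is not a gradient. In the worst case it doubles the angle of the Jacobian, and this determines exactly how much local training it tolerates.

The federated results assume strongly convex losses, exact gradients and full participation, and they do not remove the bias of the FedAvg fixed point. The absolute constants are not optimized, and the counterexamples use special starting directions. We have not determined whether $|1-\eta e^{2i\theta}|$ is the worst rate beyond leading order. It also remains open whether $\pi/4$ is necessary in Theorem 2.1, where the step may depend on the problem.

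# Appendices

Appendix A contains the algebra of one step. Appendices B to E prove the upper bounds, the lower bound, global convergence and the federated results.

## A Preliminary

### Notations

We write $|\cdot|$ for the Euclidean norm, drop the index $k$, and mark index $k+1$ by $+$. Define

$$H=B^{-1},\quad v=Hg,\quad z=\frac{g-g^+}{\eta},\quad\gamma=g^Tv,\quad a=z^Tv,\quad P=\frac a\gamma.$$

Thus $P$ is the observed curvature along the step divided by the predicted curvature. Put $\hat v=v/\sqrt a$, $\hat z=z/\sqrt a$ and $\Pi=I-\hat v\hat z^T$, so that $\hat z^T\hat v=1$. The standard BFGS formulas become

$$B^+=B-\frac{gg^T}\gamma+\hat z\hat z^T,\qquad\det B^+=P\det B,\qquad H^+=\Pi H\Pi^T+\hat v\hat v^T.\tag{5}$$

The matrix $M=H-vv^T/\gamma$ satisfies $0\preceq M\preceq H$ and $Mg=0$. Finally, put

$$t=\eta P,\quad h=M\hat z,\quad m=\hat z^Th\ge0,\quad Y=m+(1-t)^2,\quad b=h-t(1-t)\hat v.$$

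### Angle Properties

The angle is unchanged by $J\mapsto Q^TJQ$ for invertible $Q$. Averages of matrices of angle at most $\theta$ have angle at most $\theta$, because a sector is convex. For skew $K$ we have $\|I+K\|^2=1+\|K\|^2$, which gives

$$|u^TJw|\le\|u\|_S\|w\|_S/\cos\theta.\tag{6}$$

### One-Step Identities

**Lemma A.1.** If $a>0$ and $g^+\ne0$, then

$$H^+=\Pi M\Pi^T+\hat v\hat v^T,\qquad\gamma^+=\frac{\gamma^2Y}{a},\qquad\frac{v^+}{\sqrt{\gamma^+}}=\frac{Y\hat v-b}{\sqrt Y},\tag{7}$$

$$M^+=M+t^2\hat v\hat v^T-\frac{bb^T}{Y}.\tag{8}$$

**Proof.** The first identity follows from $\Pi v=0$. Expanding it gives

$$H^+=M-\hat vh^T-h\hat v^T+(1+m)\hat v\hat v^T.$$

Let $\hat g=g\sqrt a/\gamma$. Then $\hat g^T\hat v=1$, $M\hat g=0$ and $g^+=(\gamma/\sqrt a)(\hat g-t\hat z)$. We compute

$$H^+(\hat g-t\hat z)=(1+m-t)\hat v-h=Y\hat v-b.$$

The inner product of this vector with $\hat g-t\hat z$ is $1+m-t-t(1-t)=Y$. This proves (7).

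Subtracting $(Y\hat v-b)(Y\hat v-b)^T/Y$ from $H^+$ leaves

$$M+[1+m-Y-2t(1-t)]\,\hat v\hat v^T-bb^T/Y.$$

The bracket equals $t^2$, which proves (8). ∎

## B Convergence Analysis

**Difficulty Analysis:** The trace of $B$ controls the average direction of the steps. Their lengths also depend on $P$, and rare large values of $P$ could undo all progress. Lemmas B.2 and B.3 exclude this.

Iteration (2) is invariant under $x\mapsto S^{1/2}(x-\bar x)$, $G\mapsto S^{-1/2}G$ and $B\mapsto S^{-1/2}BS^{-1/2}$. We therefore assume $S=I$ and $\bar x=0$. We also assume $\delta\le1/10$ and $g_0,\dots,g_n\ne0$. All constants in $O(\cdot)$ in this appendix are absolute.

We have $\|J\|\le\sqrt2$, $\|J^{-1}\|\le1$ and $|z-Jv|\le\delta|v|$. Hence

$$\big|a-|v|^2\big|\le\delta|v|^2,\qquad|\hat v|^2\le10/9,\qquad|\hat z|^2\le2.6.$$

Put $e=J^{-1}g$, so that $|e-x|\le\delta|x|$, and define

$$X=\frac{|e|^2}\gamma,\qquad Z=\frac{|e|^2|v|^2}{\gamma^2},\qquad R=\frac{|e^+|^2}{|e|^2},\qquad W=J^{-1}BJ^{-T}.$$

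From $\gamma=v^TJe$, (5) and (6),

$$Z\ge\cos^2\theta,\qquad\frac{|v|}{|e|}\le2P,\qquad|e^+-(e-\eta v)|\le\eta\delta|v|,\tag{9}$$

$$\operatorname{tr}W^+=\operatorname{tr}W+1-X+O(\delta).\tag{10}$$

**Lemma B.1 [Double Angle].** $\ 2v^Te/\gamma\ge1+2\cos2\theta-Z$.

**Proof.** Put $u=v^Te/\gamma$, so that $1-u=v^TKe/\gamma$. Since $e^TKe=0$, only the part of $v$ orthogonal to $e$ contributes, and $(1-u)^2\le\tan^2\theta\,(Z-u^2)$. Therefore

$$Z+2u+1\ge(1+u)^2+(1-u)^2\cot^2\theta\ge\frac4{1+\tan^2\theta}=2+2\cos2\theta,$$

where the second inequality is Cauchy–Schwarz. ∎

Until part (b), let $\eta$ be below a small absolute constant. Call a step *calm* if $\ln P\le9$, and a *burst* otherwise. On calm steps $t=O(\eta)$. Define

$$\Gamma=(I+M)^{-1},\qquad\beta=\frac{\|b\|_\Gamma}{\sqrt Y},\qquad q=\begin{cases}\beta^2&\text{on a calm step},\\ \frac12\ln P&\text{on a burst}.\end{cases}$$

**Lemma B.2 [Total Cost].** $\ \sum_{k<n}q_k\le\Phi_0+3+O(\eta^2n)$.

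**Proof.** Let $\Phi=\ln\det(I+H)$ and $\tilde\Phi=\ln\det(I+M)$, so that $0\le\tilde\Phi\le\Phi$. We use three inequalities.

First, (8) and concavity of $\ln\det$ give

$$\tilde\Phi^+\le\tilde\Phi+O(t^2)-\beta^2.\tag{11}$$

Second, $\Pi^T\Pi\preceq I+ww^T$ for $w=|\hat v|\hat z-\hat v/|\hat v|$, and $1+|w|^2=|\hat v|^2|\hat z|^2$. Thus

$$\det(I+\Pi M\Pi^T)=\det(I+M^{1/2}\Pi^T\Pi M^{1/2})\le|\hat v|^2|\hat z|^2\det(I+M).$$

Adding $\hat v\hat v^T$ multiplies the determinant by at most $1+|\hat v|^2$. By (7),

$$\Phi^+\le\tilde\Phi+2.\tag{12}$$

Third, $\Phi=\ln\det(I+B)-\ln\det B$ and $B^+\preceq B+\hat z\hat z^T$. By (5),

$$\Phi^+\le\Phi+\ln4-\ln P.\tag{13}$$

Let $F_k=\tilde\Phi_k$ if step $k$ is calm, and $F_k=\Phi_k-3$ otherwise.

On a calm step, $M^+\succeq0$ and (8) give $bb^T/Y\preceq I+M$, so $\beta\le1$. Then $F^+\le F-q+O(\eta^2)$. This follows from (11) if the next step is calm, and from (12) if it is a burst.

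On a burst, (13) gives $F^+\le F+3+\ln4-\ln P\le F-q$.

Sum these inequalities and use $F_0\le\Phi_0$ and $F_n\ge-3$. ∎

**Lemma B.3 [Curvature Prediction].** If two consecutive steps are calm, then

$$P^+\le1+O(\beta+\beta^++\eta+\delta).$$

**Proof.** Since $P^+=O(1)$, we may assume $\beta,\beta^+\le1/4$. By Cauchy–Schwarz and $m\le Y$,

$$|Y-1+t|=|\hat z^Tb|\le\beta\sqrt{Y(|\hat z|^2+m)}\le\beta(Y+3/2).$$

Hence $Y\in[1/3,2]$ and $Y=1+O(\beta+\eta)$. It follows that $\|b\|_\Gamma=O(\beta)$ and $\|h\|_\Gamma=O(\beta+\eta)$. The same bounds hold at the next step. Identity (8) gives $\Gamma\preceq2\Gamma^+$, so also $\|h^+\|_\Gamma=O(\beta^++\eta)$.

Split $b=\Gamma b+b'$, where $b'=M\Gamma b$. Then $|\Gamma b|=O(\beta)$, $|b'|\le|b|$, and

$$b'^T\hat z=b^T\Gamma h=O\big(\beta(\beta+\eta)\big).$$

By (8), $M\hat z^+=h^++O(\eta^2)+b\,(b^T\hat z^+)/Y$. Therefore

$$b'^T\hat z^+=O\big(\beta(\beta^++\eta)+\beta^2|b|\big).$$

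By (7), $b=Y\hat v-\sqrt{YP^+}\,\hat v^+$, and so $Jb=Y\hat z-\sqrt{YP^+}\,\hat z^++O(\delta)$. Combining these estimates,

$$|b|^2=b^TJb=(\Gamma b)^TJb+b'^TJb=O\big((\beta+\delta)|b|+\beta(\beta+\beta^++\eta)\big).$$

Thus $|b|=O(\beta+\beta^++\eta+\delta)$. The claim follows from $P^+|\hat v^+|^2=|Y\hat v-b|^2/Y$, because $|\hat v|$ and $|\hat v^+|$ are both $1+O(\delta)$. ∎

**Proof of Theorem 1.1(a).** Put $A=1+2\cos2\theta\in[1,3]$. On a calm step, (9) and Lemma B.1 give

$$R-1=-2\eta\frac{v^Te}{|e|^2}+O(\eta^2+\eta\delta)\le\eta\,\frac{Z-A}X+O(\eta^2+\eta\delta).$$

Here $Z/X=P+O(\delta)$ and $1/X\ge2-X$. Therefore

$$\ln R\le-2\eta\cos2\theta+\eta A(X-1)+\eta(P-1)+O(\eta^2+\eta\delta).$$

Set $q_{-1}=1$. On a calm step $k$ we claim

$$\eta(P_k-1)\le O(q_{k-1}+q_k+\eta^2+\eta\delta).$$

If step $k-1$ is calm, this follows from Lemma B.3 and $\eta\beta\le\eta^2+\beta^2$. Otherwise it holds because $q_{k-1}\ge1$.

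On a burst, (9) gives $\ln R\le2\ln(1+4P)=O(q)$, while $q\ge1$ and $X>0$. So every step satisfies

$$\ln R_k\le-2\eta\cos2\theta+\eta A(X_k-1)+O(q_{k-1}+q_k+\eta^2+\eta\delta).$$

By (10), $\sum_{k<n}(X_k-1)\le\Theta_0+O(\delta n)$. Sum over $k<n$ and apply Lemma B.2. ∎

**Proof of Theorem 1.1(b).** Put $s=\sin\theta$ and

$$\omega=X-1-\ln X+\ln Z,\qquad\Omega=\omega-\ln\cos^2\theta,\qquad\Xi=1+\frac\omega{2s^2}.$$

The potential $\operatorname{tr}W-\ln\det W-d$ is nonnegative. It starts at no more than $\Theta_0+\Phi_0$, since $(\det J)^2\le2^d$. By (5) and (10), each step changes it by $-\omega+O(\delta)$. Hence

$$\sum_{k<n}(\Xi_k-1)\le\frac{\Theta_0+\Phi_0}{2s^2}+O(\theta n).\tag{14}$$

The number $\Omega$ is the sum of the nonnegative terms $X-1-\ln X$ and $\ln(Z/\cos^2\theta)$. Since $-\ln\cos^2\theta\le\frac32s^2$, we have $\Xi\ge\frac14+\Omega/(2s^2)$. In particular $\Omega+\theta^2=O(\theta^2\Xi)$. We show that

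$$\ln\frac R{4s^2}\le\ln\Xi+C_1\theta\,\Xi\tag{15}$$

for an absolute constant $C_1$.

Suppose $\Omega\le1$. Then $X$ and $Z$ are bounded above and away from zero, $X-1=O(\theta\sqrt\Xi)$, and $Z-1=O(\theta^2\Xi)$. Lemma B.1 and Taylor expansion give

$$\frac{|e-v|^2}{|e|^2}\le\Big(1-\frac1X\Big)^2+(Z-1)\Big(\frac1X+\frac1{X^2}\Big)+\frac{4s^2}X=4s^2+2\omega+O(\theta^3\Xi^{3/2}).$$

The right side equals $4s^2\Xi\,(1+O(\theta\sqrt\Xi))$. By (9), the perturbation adds $O(\theta^3)$ to $\sqrt R$. This proves (15) in this case.

Suppose $\Omega>1$. We have $|v|^2/|e|^2=Z/X^2$, $\ln Z\le\Omega$ and $-\ln X\le\Omega+1$. Thus $\ln R\le O(\Omega)=O(\theta^2\Xi)$. Also $1/(4s^2)\le\Xi$, so (15) holds again.

The right side of (15) is at most $(1+C_1\theta)(\Xi-1)+C_1\theta$. Sum and use (14). ∎

**Proof of Corollary 1.1.** Let $J=DG(\bar x)$. Choose $\delta$, depending only on $\theta$, so that the relevant bound in Theorem 1.1 decays. On a small closed $S$-ball about $\bar x$, the remainder $G(x)-J(x-\bar x)$ is $\delta$-Lipschitz in the norms of Assumption 1.1. Extend the remainder to $\mathbb R^d$ by composing it with the $S$-projection onto the ball. The extended field satisfies Assumption 1.1.

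For $x_0$ close enough to $\bar x$, Theorem 1.1 keeps its iterates in the ball. They are therefore iterates for $G$, and they converge. Applying the theorem from a late iterate, on a smaller ball, makes $\delta$ arbitrarily small and gives the stated rates. ∎

In the small-step case, this neighborhood depends on $\eta$ and $B_0$ only through an upper bound on $\Phi_0+\eta\Theta_0$. Appendix D uses this fact.

## C Lower Bound

**Proof of Theorem 1.2.** Change coordinates so that $S=I$, and identify $\mathbb R^2$ with $\mathbb C$. After a reflection if needed, $J$ is multiplication by $1+i\nu$, where $\nu=\tan\theta$. Put $\Delta=(1+\nu^2)/\eta$. We first show that the condition

$$\det B_{k+1}=\Delta,\qquad x_{k+1}=\lambda(e^{-2i\theta}-\eta)v_k\ \text{ for some real }\lambda\ne0\tag{16}$$

reproduces itself.

Rotate and scale so that $v_k=1$. Symmetry, the secant equation $B_{k+1}v_k=Jv_k$ and the determinant force

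$$B_{k+1}=\begin{pmatrix}1&\nu\\ \nu&\nu^2+\Delta\end{pmatrix}.$$

Using $\cos2\theta+\nu\sin2\theta=1$ and $(1+\nu^2)\sin2\theta=2\nu$, we find

$$B_{k+1}(1-\eta e^{2i\theta})=(1-\eta)-i\nu(1+\eta)=J(e^{-2i\theta}-\eta).$$

Hence $v_{k+1}=e^{2i\theta}x_{k+1}$, and

$$x_{k+2}=(1-\eta e^{2i\theta})x_{k+1}=(e^{-2i\theta}-\eta)v_{k+1}.$$

Moreover $g_{k+1}=(1-i\nu)v_{k+1}$ and $z_{k+1}=(1+i\nu)v_{k+1}$. So $P_{k+1}=1$, and the determinant is unchanged. Thus (16) holds at $k+1$, and the error is multiplied by the claimed factor.

It remains to arrange (16) at $k=0$. For $\lambda\ge1$ put $r_1=\eta+\lambda(1-\eta)$ and $r_2=\nu(\eta-\lambda(1+\eta))$. While $r_1>0$, define

$$B_0(\lambda)=\begin{pmatrix}r_1&r_2\\ r_2&r_2^2/r_1+\Delta\end{pmatrix}\succ0,\qquad x_0=\eta+\lambda(e^{-2i\theta}-\eta).$$

Then $Jx_0=r_1+ir_2$, so $v_0=1$ and $P_0=1/r_1$. Since $\det B_0=r_1\Delta$, condition (16) holds at $k=0$.

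The ratio

$$\frac{(\operatorname{tr}B_0)^2}{\det B_0}=\frac{(r_1+r_2^2/r_1+\Delta)^2}{r_1\Delta}$$

tends to infinity as $\lambda\to\infty$ if $\eta\le1$, and as $r_1\downarrow0$ if $\eta>1$. So the condition number of $B_0(\lambda)$ takes every value above some $\kappa_0$.

The original identity matrix has the eigenvalues of $S^{-1}$ in our coordinates. A positive multiple of it therefore equals some $B_0(\lambda)$ after a rotation, and rotations commute with $J$. Dividing $B_0$ and the field by this multiple leaves the iterates unchanged. Finally, scaling $x_0$ scales all iterates. ∎

## D Global Convergence

**Difficulty Analysis:** Far from $\bar x$ there is no common metric $S$. We show instead that, for small $\eta$, the search direction is usually close to the Newton direction until Corollary 1.1 applies.

**Proof of Theorem 2.1.** Constants may now depend on everything except $\eta$ and $k$. Let $J_k$ be the average of $DG$ along step $k$. Then $z_k=J_kv_k$, the angle of $J_k$ is at most $\theta$, and $|\hat v_k|,|\hat z_k|=O(1)$.

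*Step 1: $H_k$ stays bounded.* Fix $T>0$ and consider $k\le T/\eta+1$. Suppose $\operatorname{tr}M_j\le\operatorname{tr}H_0+1$ for $j\le k$. Then (7) gives $\|H_j\|\le C_H$ for $j\le k+1$, with $C_H$ independent of $T$. Since $|v_j|^2/\gamma_j\le\|H_j\|$, we get $P_j=O(1)$ and $t_j=O(\eta)$. Summing (8) yields

$$\operatorname{tr}M_{k+1}+\sum_{j\le k}\frac{|b_j|^2}{Y_j}\le\operatorname{tr}H_0+O(\eta),$$

which closes the induction for small $\eta$.

Also $Y_j=O(1)$ and $m_j=\hat z_j^Tb_j+O(\eta)$. Over this range, therefore,

$$\sum_jm_j^2=O(1),\qquad\sum_jm_j=O(\eta^{-1/2}).\tag{17}$$

By the last paragraph of Appendix B, there is $\varepsilon>0$, independent of $T$ and of small $\eta$, such that linear convergence follows once

$$\|H_k\|\le C_H,\qquad\eta\|B_k\|\le1,\qquad|g_k|\le\varepsilon.\tag{18}$$

We may assume $|g_0|>\varepsilon$. Take $T=1+\ln(|g_0|/\varepsilon)$, and let $n$ be the first index with $|g_n|\le\varepsilon$ or $n\ge T/\eta$. We verify (18) at $n$.

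Since $|g^+-g|=O(\eta)|g|$, we have $\varepsilon/2\le|g_k|=O(1)$ for $k\le n$. In this range $\gamma_k=O(1)$, and $x_k$, $g_k$ and $J_k$ change by $O(\eta)$ per step.

*Step 2: comparison with Newton's direction.* Write $J=J_k$, and put

$$u=\frac v\gamma,\qquad\bar u=\frac{J^{-1}g}{g^TJ^{-1}g},\qquad\rho=u^TJu,$$

$$\sigma=(u-\bar u)^TJ(u-\bar u),\qquad E=\|u-\bar u\|_B^2.$$

The vector $\bar u$ is bounded and changes by $O(\eta)$ per step. Since $g^Tu=g^T\bar u=1$, we have $E=\bar u^TB\bar u-1/\gamma$, and $\rho$ is bounded away from zero. Also $\rho=O(1+\sigma)$, and $\sigma=O(E)$ by Step 1.

Because $J\bar u$ is parallel to $g$,

$$\sigma=(u-\bar u)^TJu=\rho-\bar u^TJu.$$

Inequality (6) then gives $\sigma\le\rho/\cos^2\theta$. Put $c_\theta=2-1/\cos^2\theta$, which is positive because $\theta<\pi/4$. By (5),

$$\bar u^TB^+\bar u=E+\frac{(\rho-\sigma)^2}\rho\le E+\rho-c_\theta\sigma.\tag{19}$$

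Let $D$ be the trace of $B$ restricted to $g^\perp$. The projections of $Ju$ and $J(u-\bar u)$ onto $g^\perp$ agree. By (5), the trace of $B^+$ on $g^\perp$ is therefore at most $D+C_2\sigma$ for some constant $C_2$. Define

$$V=1+E+\frac{c_\theta}{2C_2}D.$$

Every unit vector is a bounded multiple of $\bar u$ plus a bounded vector in $g^\perp$. Hence $\|B^+\|=O(V)$. Replacing $\bar u$ and $g^\perp$ by their next values thus changes the left side of (19), and the restricted trace, by $O(\eta V)$.

By (7), $1/\gamma^+=\rho/Y$. Also $1-1/Y\le Y-1\le m$. Together these give

$$V^+\le(1+O(\eta))V-\frac{c_\theta}2\sigma+O(m+m\sigma).$$

By Young's inequality, the term $O(m\sigma)$ is at most $\frac{c_\theta}4\sigma+O(m^2V)$. So

$$V^++\frac{c_\theta}4\sigma\le\big(1+O(\eta+m^2)\big)V+O(m).$$

By (17) and the discrete Gronwall inequality,

$$\max_{k\le n}V_k+\sum_{k<n}\sigma_k=O(\eta^{-1/2}).\tag{20}$$

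In particular $\eta\|B_n\|\le1$ for small $\eta$.

*Step 3: the residual decreases.* We have

$$z-Pg=\gamma\big[(\bar u^TJ\bar u-\rho)g+J(u-\bar u)\big]=O(\sqrt\sigma+\sigma).$$

Since $g^+=g-\eta z$, (20) and Cauchy–Schwarz give

$$\ln|g_n|\le\ln|g_0|-\eta\sum_{k<n}P_k+O(\eta^{1/4}).$$

Finally, $P\ge1+\ln P$, so by (5) and Step 1,

$$\sum_{k<n}P_k\ge n+\ln\frac{\det B_n}{\det B_0}\ge n-O(1).$$

If $n\ge T/\eta$, this forces $|g_n|\le\varepsilon$ for small $\eta$. Otherwise $|g_n|\le\varepsilon$ by the definition of $n$. Thus (18) holds. ∎

## E Pseudo-Gradient Analysis

Let $U$ be the $\tau\times\tau$ lower triangular matrix with diagonal entries $1/\ell$ and ones below the diagonal. Its symmetric part $(\frac1\ell-\frac12)I+\frac12\mathbf 1\mathbf 1^T$ is positive definite.

**Lemma E.1.** The angle of $U$ is $\theta_*$.

**Proof.** The angle is the largest $\phi\in(-\pi/2,\pi/2)$ for which $e^{-i\phi}U-e^{i\phi}U^T$ is singular. A matrix with constant entries $r_0$ on the diagonal, $r_1$ below it and $r_2\ne r_1$ above it has determinant

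$$\frac{r_1(r_0-r_2)^\tau-r_2(r_0-r_1)^\tau}{r_1-r_2}.$$

Here $r_0=-2i\sin\phi/\ell$, $r_1=e^{-i\phi}$ and $r_2=-e^{i\phi}$. Put $\chi=\arctan((2/\ell-1)\tan\phi)$. Then $r_0-r_2=re^{-i\chi}$ and $r_0-r_1=-re^{i\chi}$ for some $r>0$.

The determinant therefore vanishes exactly when $\phi+\tau\chi\in(\tau+1)\pi/2+\pi\mathbb Z$. As $\phi\uparrow\pi/2$, the quantity $\phi+\tau\chi$ increases strictly to $(\tau+1)\pi/2$. So the largest root satisfies $\phi+\tau\chi=(\tau-1)\pi/2$, which is (3). ∎

**Proof of Theorem 3.1(a).** For one client, $DT_i(x)=(I-A_\tau)\cdots(I-A_1)$ with symmetric $0\preceq A_j\preceq\ell I$. For a complex vector $w_0$, define $\xi_j=A_jw_{j-1}$ and $w_j=w_{j-1}-\xi_j$. Then

$$w_0^*(I-DT_i)w_0=\sum_jw_{j-1}^*\xi_j+\sum_{j'<j}\xi_{j'}^*\xi_j.$$

Each $w_{j-1}^*\xi_j$ is real and at least $|\xi_j|^2/\ell$. The right side is thus a nonnegative number plus a sum of $d$ values of the quadratic form of $U^T$, one for each coordinate. By Lemma E.1 it lies in the sector of half-angle $\theta_*$. Average over the clients. ∎

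**Proof of Theorem 3.1(b).** We first choose the Hessians. Take $w\in\mathbb C^\tau\setminus\{0\}$ and an invertible real $2\times2$ matrix $Q$. View complex numbers as real $2\times2$ matrices, and put $Q_j=(Uw)_jQ$. Let $A_j$ be $\ell$ times the orthogonal projection onto

$$\{(\epsilon Q_j^T\xi,\ \xi):\xi\in\mathbb R^2\}\subset\mathbb R^4.$$

Apply $I-A_1,\dots,I-A_\tau$ in turn to $(y,0)$, and write the $j$th decrement as $(\epsilon Q_j^T\xi_j,\xi_j)$. The projection formula gives, by induction,

$$\xi_j/\ell+\sum_{j'<j}\xi_{j'}=\epsilon Q_jy+O(\epsilon^3).$$

Hence $\xi_j=\epsilon w_jQy+O(\epsilon^3)$. The upper left block of $I-(I-A_\tau)\cdots(I-A_1)$ is therefore

$$\epsilon^2\,Q^T(w^*U^Tw)\,Q+O(\epsilon^4).$$

The leading term has angle $|\arg w^*U^Tw|$, and its symmetric part is proportional to $Q^TQ$.

Let $w$ run along a path of nonzero vectors from a real vector to one attaining $\theta_*$. Take $\epsilon$ small. Then replace each $A_j$ by $(1-2\epsilon_1)A_j+\epsilon_1\ell I$, with $\epsilon_1>0$ much smaller than $\epsilon^2$. By continuity, some $w$ on the path gives a block of angle exactly $\theta$. The condition number of its symmetric part is close to that of $Q^TQ$, which is arbitrary.

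We now realize these Hessians. Let $f_0(x)=\frac L4|x-x^\circ|^2$, where $x^\circ\ne0$ lies in the second factor of $\mathbb R^2\times\mathbb R^2$. Its gradient iterates from the origin are the distinct points $x^{(j)}=(1-(1-\ell/2)^j)x^\circ$. Define

$$f_1(x)=f_0(x)+\frac12\sum_{j=1}^\tau\psi\big(|x-x^{(j-1)}|\big)\,(x-x^{(j-1)})^T\Big(\frac{A_j}\alpha-\frac L2I\Big)(x-x^{(j-1)}).$$

Here $\psi(r)=\psi_0(\epsilon_2\ln(r/\bar r))$, where $\psi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-1]$ and vanishes on $[0,\infty)$. The radius $\bar r$ is small enough that the supports are disjoint.

Since $r\psi'$ and $r^2\psi''$ are $O(\epsilon_2)$, the Hessian of $f_1$ is within $O(\epsilon_2L)$ of a convex combination of $\frac L2I$ and some $A_j/\alpha$. For small $\epsilon_2$ it lies between $\frac12\epsilon_1LI$ and $LI$. The trajectory from the origin is unchanged, and $f_1$ is quadratic with Hessian $A_j/\alpha$ near $x^{(j-1)}$. So $T_1$ is affine near the origin.

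Let $\Sigma=\operatorname{diag}(I_2,-I_2)$, and take $f_2=f_1\circ\Sigma$ with equal weights. Then $T_2=\Sigma\circ T_1\circ\Sigma$. Averaging $T_1$ and $T_2$ cancels the constant terms and the off-diagonal blocks, and it preserves the diagonal blocks. ∎

**Proof of Theorem 3.2.** The left side of (3) increases with $\theta_*$ and the right side decreases. Comparing them at $\pi/4$ shows that $\theta_*<\pi/4$ is equivalent to (4). Equation (3) also gives

$$2\theta_*=\ell\cot\frac\pi{2\tau}\,\big(1+O(\tau\ell)\big)\qquad\text{for small }\tau\ell.$$

Theorem 3.1(a), Corollary 1.1 and Theorem 2.1 now give all the convergence claims and upper bounds.

For the converse statements, fix $\eta>0$ and $\theta\in(0,\theta_*)$, and take a sufficiently ill-conditioned instance from Theorem 3.1(b). Replacing $(f_i,\alpha)$ by $(\lambda f_i,\alpha/\lambda)$ preserves $\ell$ and multiplies $G$ by any desired $\lambda>0$. Start FedSSO in the first coordinate plane. While $G$ is linear, the iterates stay in that plane and $B_k$ stays block diagonal.

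Suppose $|1-\eta e^{2i\theta}|\le1$. Theorem 1.2 then provides starts arbitrarily close to $\bar x$ whose iterates remain in the linear region and have exactly this rate. Letting $\theta\uparrow\theta_*$ proves the lower bounds on the rates in (a) and (b).

If $\max(0,2\cos2\theta_*)<\eta<2$, choose $\theta\in(0,\theta_*)$ with $2\cos2\theta=\eta$. The factor equals one, so the iterates remain on an ellipse about $\bar x$ forever. If $\eta\ge2$, take a one-dimensional quadratic instance scaled so that $G(x)=x$, which gives $x_{k+1}=(1-\eta)x_k$. Thus no $\eta>2\cos2\theta_*$ is safe. When $\theta_*\ge\pi/4$, this excludes every positive step. ∎
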